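# When Discounting Cannot Replace Noise: A Sharp Computational Threshold for Reversible Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2026) showed that an agent facing reversible noise of rate $\epsilon<1/2$ can plan without the noise, at a smaller discount factor, and undo the noise as it occurs. If noise does not raise the optimal value and no noise transition lowers the reward, the normalized loss is at most $L(\epsilon)=2\epsilon(1-2\epsilon)^{(1-2\epsilon)/(2\epsilon)}$. We prove that this constant is a computational threshold. Consider deterministic MDPs that are described by circuits, have polynomial horizon, and are perturbed by such noise. Distinguishing noisy optimal values that differ by $g$ is in NP for $g>L(\epsilon)$ and PSPACE-complete for $0<g<L(\epsilon)$, even with three actions. Unless PSPACE equals the polynomial hierarchy, no polynomial-time use of a noise-free planner achieves a smaller constant. The same hardness holds for uniform action noise with exponentially many actions and arbitrarily slowly changing rewards. In contrast, for reversible action noise with boundedly many actions, approximation to any fixed accuracy lies in the polynomial hierarchy.

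## 1. Introduction

A plan for a deterministic environment is a sequence of actions. A plan for a stochastic one must say what to do after every outcome. It is therefore attractive to plan in a noise-free model and account for the noise in some cheaper way.

Chen et al. (2026) showed that lowering the discount factor often suffices. For sticky and reset noise the reduction is exact. For reversible noise with slowly changing rewards, their Theorem 6.1 bounds the loss, as a fraction of the value range, by a term proportional to the reward variation plus

$$L(\epsilon)=2\epsilon(1-2\epsilon)^{\frac{1-2\epsilon}{2\epsilon}}.$$

For small noise rates $\epsilon$ this is about $2\epsilon/e$. It remains however slowly the rewards change.

One might expect to remove this term with a better reduction. Their policy undoes every noise event, including harmless ones, and their planner changes only the discount. A reduction could also alter the rewards, enlarge the state space, sample scenarios, or replan at every step.

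We show that, under a standard complexity assumption, none of this improves the worst case. A guarantee of $L(\epsilon)$ needs only noise-free planning, and any smaller constant is PSPACE-hard (Section 4). The hardness persists for uniform action noise on a large action set (Section 5). In both constructions, repeating one action is optimal without noise, while good noisy policies have no polynomial-size circuits unless PSPACE = MA. Noise can thus destroy policy simplicity under the very hypotheses of the near-optimality theorem.

We then identify when the barrier disappears. If reversible noise only substitutes one action for another, $O(\log|A|)$ rounds of policy reweighting reach any fixed accuracy, whatever the horizon (Section 6). With boundedly many actions this places the problem in the polynomial hierarchy, PH. Dropping any one of these three conditions restores PSPACE-hardness (Section 7). Table 1 collects the results.

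*Table 1.* **Complexity of distinguishing normalized values that differ by $g>0$.** Noise-free dynamics are deterministic and given by circuits, and the horizon is polynomial. The term "$C$-benign" (Section 3) abbreviates the hypotheses of Chen et al.

| Noise model | Actions | Gap | Complexity |
|---|---|---|---|
| $C$-benign | any | $g>L(\epsilon)+\frac{C\epsilon}{1-2\epsilon}$ | in NP, by Chen et al.'s bound |
| $0$-benign | 3 | $g<L(\epsilon)$ | PSPACE-complete |
| $C$-benign uniform action noise, any $C>0$ | exponentially many | $g<L(\epsilon)$ | PSPACE-complete |
| Reversible action noise | bounded | every $g$ | in PH |
| Irreversible uniform action noise | 2 | $g<1$ | PSPACE-complete |

## 2. Related Work

**Discounting and noise.** Smaller discounts can reduce the effect of model error (Jiang et al., 2015), and they are exactly equivalent to mixing the dynamics with a fixed distribution (Rathnam et al., 2023). Our starting point is Chen et al. (2026), whose counterexamples use catastrophic falls or sharp drops in reward. Our lower bounds hold inside their benign class and apply to arbitrary efficient reductions. Belomestny (2026) shows that noise can increase the number of simulator calls needed in continuous models, which is a different measure of difficulty.

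**Complexity of planning.** Stochastic planning over polynomial horizons in succinct models is PSPACE-complete (Papadimitriou, 1985; Littman, 1997), and constant-gap versions remain hard (Condon et al., 1997). In those reductions the agent must accept nature's moves. Here it can undo all of them, so large gaps are easy, and the question is where hardness begins.

**Interactive proofs.** We use the arithmetization of Lund et al. (1992) and Shamir (1992), in the form given by Shen (1992), and the standard device of merging claims along a curve. Soundness against provers who rewind the verifier was studied by Ben-Sasson et al. (2016), and proofs with imperfect coins by Dodis et al. (2004). We prove the variant that we need.

**Policy reweighting.** The update in Section 6 is reward-weighted regression (Dayan & Hinton, 1997; Peters & Schaal, 2007), whose optimism in stochastic environments is well known (Levine, 2018). Our telescoping argument follows Arimoto (1972), and our coupling follows Marton (1986). The new step is that reversible action noise lets the agent realize the optimistic value at a small cost in time. Cetin et al. (2025) use a horizon-independent number of nested iterations for stochastic packing.

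## 3. Preliminaries and Notation

The clean MDP has finite state and action sets $S$ and $A$ with $|A|\ge2$, deterministic dynamics $f:S\times A\to S$, rewards $R:S\to[0,1]$, and a start state $s_0$. Throughout, $\epsilon\in(0,\frac12)$ is a fixed rational. The noisy MDP has transitions

$$P(s'|s,a)=(1-\epsilon)\mathbf 1[s'=f(s,a)]+\epsilon P'(s'|s,a).$$

Noise *activates* when the second component is used. A *noise transition* is a pair $(s,s')$ with $P'(s'|s,a)>0$ for some $a$.

The discount is $\gamma=1-1/H$. We normalize values to $[0,1]$ by multiplying them by one minus their discount. We write $v^*_\gamma$ for the clean optimal value and $v^*_{\rm noisy}$ for the noisy one, evaluated at $s_0$ unless stated otherwise. The *loss* of a policy $\pi$ is $v^*_{\rm noisy}-v^\pi_{\rm noisy}$.

We use three properties of noise.

- It is *reversible* if every noise transition $(s,s')$ has $f(s',a)=s$ for some $a$.
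- It is *$C$-benign* if it is reversible, $R(s')\ge R(s)-C$ on every noise transition, and $v^*_{\rm noisy}\le v^*_\gamma$ at every state.
- It is *action noise* if every noise transition has $s'=f(s,a)$ for some $a$. It is *uniform* if $P'$ executes a uniformly random action.

Action noise is the convex noise assumption of Chen et al. for deterministic dynamics. It implies $v^*_{\rm noisy}\le v^*_\gamma$, because every noisy trajectory is also a clean one.

**Theorem 3.1** (Chen et al., 2026, Theorem 6.1). *Let $\gamma'=2\gamma(1-\epsilon)/\big(1+\sqrt{1-4\gamma^2\epsilon(1-\epsilon)}\big)$. Under $C$-benign noise, the policy $\pi'$ that follows a clean $\gamma'$-optimal policy and undoes all noise satisfies*

$$v^*_{\gamma'}-\frac{C\epsilon}{1-2\epsilon}\le v^{\pi'}_{\rm noisy}\le v^*_{\rm noisy}\le v^*_{\gamma'}+L(\epsilon).$$

An *instance* encodes states and actions in binary and gives $H$ in unary. It contains circuits for $f$ and $R$, and a circuit that samples $P'$ from a seed uniform on a given range of integers. For a constant $g>0$, the promise problem $\mathrm{Gap}(g)$ takes an instance and a rational $\theta$. It asks whether $v^*_{\rm noisy}\ge\theta+g$ or $v^*_{\rm noisy}\le\theta$. This problem is in PSPACE, by depth-first evaluation of the first $O(H)$ steps.

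A *polynomial-time agent* is a randomized algorithm that receives the instance and plays its first $t$ steps in time polynomial in $t$ and the instance size. With an NP oracle, it can solve any deterministic instance that it constructs to inverse-polynomial accuracy, by searching over action sequences. Such agents therefore cover reductions to noise-free planning with arbitrary states, rewards and polynomial horizons.

## 4. Reversible Noise

We begin with $C=0$, where Theorem 3.1 guarantees a loss of at most $L(\epsilon)$.

**Theorem 4.1** (Sharp Threshold).

1. *On $C$-benign instances, $\mathrm{Gap}(g)$ is in NP for $g>L(\epsilon)+C\epsilon/(1-2\epsilon)$.*
2. *For $0<g<L(\epsilon)$, $\mathrm{Gap}(g)$ is PSPACE-complete on $0$-benign instances with three actions. This holds even if repeating one known action is optimal from $s_0$ in the clean MDP for every discount.*

Part 1 follows directly from Theorem 3.1. Part 2 constrains policies as well as values, because a policy can be evaluated by simulation.

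**Corollary 4.2.** *Let $0<g<L(\epsilon)$, and consider the class of instances in part 2.*

1. *If a polynomial-time agent with an oracle in PH has loss at most $g$ on all of them, then PSPACE = PH.*
2. *If each has a policy of loss at most $g$ computed by a polynomial-size circuit, possibly with memory and randomness, then PSPACE = MA.*

The proofs are in Appendix A.2.

### 4.1. Proof Outline for Theorem 4.1

1. **A stack.** The state is a stack, and reward begins above height $T$. Noise pushes random symbols, which the agent can pop.
2. **Noise as a verifier.** The first $T$ symbols are read as an interactive proof of a quantified Boolean formula, with noise supplying the challenges. Reward requires that no check has failed. Without noise there are no challenges, so the clean problem is trivial.
3. **Two speeds.** If the formula is true, the agent keeps every symbol and climbs at speed $1$. If it is false, the agent must pop almost all noise and climbs at speed at most $1-2\epsilon$.

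With $x=\gamma^T$, the two values approach $x$ and at most $x^{1/(1-2\epsilon)}$. Differentiation gives

$$\max_{0<x<1}\big(x-x^{1/(1-2\epsilon)}\big)=L(\epsilon).\tag{1}$$

## 5. Uniform Action Noise

In the construction above, noise produces symbols that no action can produce. The next theorem removes this feature.

**Theorem 5.1** (Uniform Action Noise). *Fix $C>0$ and $0<g<L(\epsilon)$. Then $\mathrm{Gap}(g)$ is PSPACE-complete on $C$-benign instances with uniform action noise and exponentially many actions. This holds even if every transition changes the reward by at most $C$, and repeating one known action is clean-optimal from $s_0$ for every discount. Corollary 4.2 also holds for this class.*

The difficulty is that the agent can now choose its own challenges. In an ordinary interactive proof, one well-chosen challenge replaces a false claim by a true one. Our verifier instead keeps every claim ever made and tests all of them again. A chosen challenge then postpones detection but erases nothing, while random challenges move a false claim toward a direct check. The proof is in Appendix A.3.

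## 6. Reversible Action Noise with Few Actions

We now show that Theorem 5.1 needs an unbounded action set, unless PSPACE = PH.

Fix a length $T$ and a temperature $\Lambda>0$, and let $G=\sum_{t<T}\gamma^tR(s_t)$. Let $\pi$ be a history-dependent policy that gives every action positive probability. For a feasible history $h$, define

$$Z_\pi(h)=\mathbb E_\pi[e^{G/\Lambda}\mid h],\qquad \pi^+(a|h)=\pi(a|h)\frac{Z_\pi(h,a)}{Z_\pi(h)},\qquad J(\pi)=\frac{\Lambda}{H}\ln Z_\pi(s_0).$$

Here $Z_\pi(h,a)$ also conditions on the next action, and expectations are in the noisy MDP. Given $\pi$, each $Z_\pi$ is a weighted count of paths, with no maximization inside an expectation.

**Theorem 6.1** (Horizon-Free Depth). *Assume reversible action noise. For $\delta\in(0,1)$, set*

$$T=\Big\lceil H\ln\frac4\delta\Big\rceil,\qquad \Lambda=\frac{18}{\delta(1-2\epsilon)^2},\qquad K=\Big\lceil\frac{144\ln|A|\,\ln(4/\delta)}{\delta^2(1-2\epsilon)^2}\Big\rceil .$$

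*Let $\pi_0$ be uniform, and let $\pi_1,\dots,\pi_K$ be any policies with $\pi_{k+1}\ge e^{-1/(2K)}\pi_k^+$ pointwise. Let $\hat\pi$ maximize $J$ among $\pi_0,\dots,\pi_{K-1}$. Then $|J(\hat\pi)-v^*_{\rm noisy}|\le\delta$, and an explicit policy built from $\hat\pi$ has loss at most $\delta$.*

The number of rounds depends on neither $H$ nor $|S|$, and the rewards need not change slowly. The slack in the update allows each round to use approximate counting.

**Corollary 6.2.** *Fix $g\in(0,1)$ and consider instances with reversible action noise.*

1. *$\mathrm{Gap}(g)$ is decided in polynomial time by an alternating machine with $O(\log|A|)$ alternations.*
2. *If $|A|$ is bounded by a constant, then $\mathrm{Gap}(g)$ is in PH, and a polynomial-time agent with an oracle in PH has loss at most $g$.*
3. *$\mathrm{Gap}(g)$ is NP-hard with three actions. Hence, for any constant bound of at least three on $|A|$, it is solvable in polynomial time if and only if P = NP.*

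### 6.1. Proof Outline for Theorem 6.1

The theorem combines two lemmas, proved in Appendix A.4. The first holds in any MDP.

**Lemma 6.3.** *If $\pi_0$ is uniform and $\pi_{k+1}\ge e^{-\eta}\pi_k^+$ for $k<K$, then*

$$\max_{k<K}J(\pi_k)\ge v^*_{\rm noisy}-\gamma^T-\frac{\Lambda T}{H}\Big(\frac{\ln|A|}{K}+\eta\Big).$$

In general, $J(\pi)$ can greatly exceed every achievable value, because it overweights lucky trajectories. Under reversible action noise, the agent can undo an outcome and move to a luckier one. The policy of Chen et al. corrects every noise event. Ours corrects only often enough to reproduce the reweighted distribution of trajectories.

**Lemma 6.4.** *Under reversible action noise, every $\pi$ as above yields a policy $\sigma$ with*

$$v^\sigma_{\rm noisy}\ge J(\pi)-\frac{9}{2\Lambda(1-2\epsilon)^2}.$$

## 7. Limits of the Few-Action Result

Membership in PH used three conditions. Theorem 4.1 drops action noise, and Theorem 5.1 drops the bound on $|A|$. The following simpler result, proved in Appendix A.5, drops reversibility.

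**Proposition 7.1.** *For every $g\in(0,1)$, $\mathrm{Gap}(g)$ is PSPACE-complete on instances with two actions and uniform action noise.*

The dependence on $|A|$ is also close to the right one. By padding, Theorem 5.1 holds with $\log|A|\le N^c$ for any fixed $c>0$, where $N$ is the instance size. By Corollary 6.2, hardness with $\log|A|=N^{o(1)}$ would put PSPACE in polynomial time with subpolynomially many alternations.

Two questions remain open. We do not classify gaps from $L(\epsilon)$ to $L(\epsilon)+C\epsilon/(1-2\epsilon)$, a range that is a single point when $C=0$. We also do not know whether an NP oracle suffices in Corollary 6.2. The level of PH in our proof grows as the accuracy improves.

## 8. Conclusion

For succinct deterministic MDPs under $0$-benign noise, lowering the discount and undoing the noise has the best worst-case loss among efficient reductions to noise-free planning, unless PSPACE = PH. Below that loss, noise can turn a trivial problem into a PSPACE-complete one. For reversible action noise on few actions, the depth of reasoning is limited in a different sense: the number of nested rounds needed for a fixed accuracy does not grow with the horizon.

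## A. Proofs

### A.1. Transcripts and Stacks

The PSPACE-hardness proofs reduce from the truth of a closed quantified 3-CNF formula $\varphi$ of size $n$. By padding, we may assume that $n$ is large. Let $\mathbb F=\mathrm{GF}(2^n)$, which can be constructed in deterministic polynomial time (Shoup, 1990).

We use the following arithmetization (Shamir, 1992; Shen, 1992). There are multivariate polynomials $p_0,\dots,p_r$ over $\mathbb F$ of total degree at most $D$, with $1\le r,D\le\mathrm{poly}(n)$. The polynomial $p_0$ is the constant $1$ if $\varphi$ is true and $0$ otherwise, and $p_r$ can be evaluated in polynomial time. For $j<r$,

$$p_j(x)=\psi_j\big(x,\,p_{j+1}(x^{j,0}),\,p_{j+1}(x^{j,1})\big).\tag{2}$$

Here $x^{j,e}$ is $x$ with coordinate $i_j$ set to $e$, and $\psi_j(x,y,z)$ is one of $yz$, $\;y+z-yz$, and $(1-x_{i_j})y+x_{i_j}z$. The indices $i_j$ and rules $\psi_j$ are computable in polynomial time.

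Fix polynomially bounded positive integers $T_0$ and $\ell_0$, and put $d=2T_0D$. A *message* is an $r$-tuple of univariate polynomials of degree at most $d$, encoded by $b=r(d+1)n$ bits. A *challenge* is an element of $\mathbb F$. A *transcript* is a sequence of at most $T_0$ messages and challenges, in any order.

**Lemma A.1.** *There is a prefix-closed set of valid transcripts, decidable in polynomial time, with the following properties.*

1. *If $\varphi$ is true, each transcript of length below $T_0$ has an honest next message. A transcript is valid if all its messages are honest and it has no $\ell_0+1$ consecutive challenges.*
2. *If $\varphi$ is false, each transcript $w$ has a set $E(w)\subseteq\mathbb F$ of size at most $d$. Call a challenge effective if it lies outside $E(w)$, where $w$ is the prefix before it. A valid transcript has at most $r\ell_0$ effective challenges.*
3. *Any transcript consisting only of copies of the message $(1,\dots,1)$ is valid.*

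*Proof.* A *claim at level $j$* is a pair $(x,y)$, and it is true if $p_j(x)=y$. The verifier starts with the single claim $(0,1)$ at level $0$ and never deletes a claim. Fix distinct elements $\alpha_{i,e}\in\mathbb F$ for $1\le i\le T_0$ and $e\in\{0,1\}$.

On a message $(u_0,\dots,u_{r-1})$, the verifier does the following for each $j<r$. Let $(x_i,y_i)$ be the current claims at level $j$. It interpolates a curve $c_j$ of degree below $2T_0$ with $c_j(\alpha_{i,e})=x_i^{j,e}$, taking $c_j=0$ if there are no claims. For every $i$ it checks

$$y_i=\psi_j\big(x_i,u_j(\alpha_{i,0}),u_j(\alpha_{i,1})\big).\tag{3}$$

It then stores $(c_j,u_j)$ in place of the previous pair.

On a challenge $\rho$, it checks that the current run of challenges has length at most $\ell_0$. If a message has already been read, it adds the claim $(c_j(\rho),u_j(\rho))$ at level $j+1$ for every $j<r$. It checks the new level-$r$ claim by evaluating $p_r$.

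A transcript is valid if all checks pass. No level ever holds more than $T_0$ claims, so the verifier is well defined and runs in polynomial time.

For part 1, the honest message is $u_j=p_{j+1}\circ c_j$, which has degree at most $d$. Every claim is then true, and (3) follows from (2). Part 3 holds because the only claim is $(0,1)$ and $\psi_0(0,1,1)=1$.

For part 2, define the *depth* of a valid transcript as the highest level holding a false claim. The initial claim is false and all level-$r$ claims are true. The depth therefore lies in $\{0,\dots,r-1\}$, and it never decreases as the transcript grows.

Set $E(w)=\emptyset$ if $w$ is invalid or contains no message. Otherwise, let $j$ be the depth just after its last message, and set

$$E(w)=\{\rho:u_j(\rho)=p_{j+1}(c_j(\rho))\}.$$

A false level-$j$ claim passed (3), so $u_j\ne p_{j+1}\circ c_j$ by (2). Hence $|E(w)|\le d$.

An effective challenge in the run following this message creates a false claim at level $j+1$, so that run increases the depth. Effective challenges therefore occur in at most $r-1$ runs that follow a message, and possibly in an initial run. Each run has length at most $\ell_0$. $\square$

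A *stack MDP* has as states the words of length at most $T^2$ over an alphabet, and it starts from the empty word. Every transition attempts a push or a pop. A push on a full stack and a pop on an empty stack do nothing. Some words of length $T$ are *accepted*. For a constant $W$ that is a power of two, the reward is

$$R(w)=\min\{1,(|w|-T)/W\}$$

if $w$ begins with an accepted word, and zero otherwise. Thus a push never lowers the reward, and no transition changes it by more than $1/W$. Bit strings that encode no word are absorbing and have reward zero.

**Lemma A.2.** *Fix $\tau>0$. Consider stack MDPs with $H=\lceil T/\tau\rceil$, as $T\to\infty$.*

1. *Suppose that under some policy, with probability $1-o(1)$, the first $T^2$ transitions are pushes and the first $T$ symbols form an accepted word. Then $v^*_{\rm noisy}\ge e^{-\tau}-o(1)$.*
2. *Let $m=o(T)$. Suppose that the following holds during the first $T^2$ steps with probability $1-o(1)$, uniformly over policies: every activation attempts a push, and whenever the stack is an accepted word, at most $m$ of its symbols were pushed by noise. Then $v^*_{\rm noisy}\le e^{-\tau/(1-2\epsilon)}+o(1)$.*

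*Proof.* On the event in part 1, the normalized return is at least $\gamma^{T+W}-\gamma^{T^2}$, which tends to $e^{-\tau}$.

For part 2, fix $\kappa\in(0,1)$ and let $t_1=\lfloor(1-\kappa)T/(1-2\epsilon)\rfloor$. For large $T$ the stack cannot fill by time $t_1$. Let $N_t$ count the activations in the first $t$ steps. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ we have $N_t\ge\epsilon t-\kappa T/4$ for all $t\le t_1$.

Assume this event and the event in the hypothesis. If the stack were an accepted word at a time $t\le t_1$, at least $N_t-m$ symbols would have been popped. Its height would then satisfy

$$T\le t-2(N_t-m)\le(1-2\epsilon)t+\frac{\kappa T}{2}+2m\le\Big(1-\frac\kappa2\Big)T+2m,$$

which is false for large $T$. So no reward is collected through time $t_1$, and $v^*_{\rm noisy}\le\gamma^{t_1}+o(1)$. Let $T\to\infty$ and then $\kappa\to0$. $\square$

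For $g<L(\epsilon)$, equation (1) gives rationals $\tau,\theta$ with

$$e^{-\tau/(1-2\epsilon)}<\theta<\theta+g<e^{-\tau}.$$

To prove hardness of $\mathrm{Gap}(g)$, it now suffices to verify the hypothesis of Lemma A.2(1) for true formulas and that of Lemma A.2(2) for false ones.

### A.2. Reversible Noise

*Proof of Theorem 4.1.* For part 1, Theorem 3.1 shows that the two cases imply, respectively,

$$v^*_{\gamma'}\ge\theta+g-L(\epsilon)\qquad\text{and}\qquad v^*_{\gamma'}\le\theta+\frac{C\epsilon}{1-2\epsilon}.$$

These bounds differ by a positive constant. Since $\gamma'\le\gamma$, a clean action sequence of length $O(H)$ certifies the first case.

**Construction.** For part 2, apply Lemma A.1 with $T_0=2(r+1)$ and $\ell_0=1$. Put $\ell=n(r+1)(b+1)$ and $T=\ell^2$. The alphabet is the disjoint union of $\{0,1\}$ and $\mathbb F$. The actions are push $0$, push $1$, and pop. Noise pushes a uniform field element.

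Parse a word from the left in rounds. In each round, collect the next $b$ bits as a message, skipping field elements. Then skip bits until the next field element, which is the challenge. Stop after $r+1$ rounds, and discard any unfinished round. Accept a word of length $T$ if its finished rounds form a valid transcript and it has no $\ell+1$ consecutive field elements.

**The noise is $0$-benign.** A noise push is undone by a pop, or by pushing $0$ if the stack was full and did not change. Pushes never lower the reward.

Now take a noisy trajectory from any state, and replace each noise push by a push of $0$. This gives a clean trajectory with the same stack heights. At each time the two stacks share the surviving prefix of the starting word, and the rest of the clean stack consists of bits. Within the first $T$ symbols, the finished rounds of the clean stack are therefore an initial segment of those of the noisy stack. Its runs of field elements are also no longer. So the clean reward is at least the noisy reward at every time, and $v^*_{\rm noisy}\le v^*_\gamma$ at every state.

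A word of bits finishes no round and is accepted. Hence always pushing $0$ from $s_0$ maximizes the clean reward at every time.

**True formulas.** The agent pushes the next bit of the honest message whenever the parser is collecting a message, and pushes $0$ otherwise. The first $T$ symbols are accepted unless noise activates $\ell+1$ times in a row. This has probability at most $T\epsilon^{\ell+1}=o(1)$, so Lemma A.2(1) applies.

**False formulas.** A noise push that finishes a round is an effective challenge except with conditional probability at most $d2^{-n}$. With probability $1-o(1)$, all such pushes in the first $T^2$ steps are effective.

On this event, an accepted stack has at most $r$ finished rounds by Lemma A.1, so the parser reads all of it. Each maximal run of field elements then starts the word, follows a message bit, or begins with a challenge. There are at most $1+(r+1)b+r=(r+1)(b+1)$ such runs. Together they contain at most $(r+1)(b+1)\ell=T/n$ symbols, so Lemma A.2(2) applies. $\square$

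*Proof of Corollary 4.2.* Choose $g'\in(g,L(\epsilon))$ and use the hard instances for $\mathrm{Gap}(g')$. If $\varphi$ is true, a policy of loss at most $g$ has value at least $\theta+g'-g$. If $\varphi$ is false, every policy has value at most $\theta$. A constant number of simulations of length $O(H)$ distinguishes these cases with bounded error.

In part 1 this gives $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\rm PH}=\mathrm{PH}$. In part 2, Merlin sends the circuit and Arthur simulates it. $\square$

### A.3. Uniform Action Noise

*Proof of Theorem 5.1.* Put $\ell=nr$ and $T=\ell^2$, and choose $W\ge1/C$. Apply Lemma A.1 with $T_0=T$ and $\ell_0=\ell$.

A stack symbol is either a whole message or a challenge with $b+1$ padding bits. There is one push action for each symbol, and one pop action. A word of length $T$ is accepted if it is a valid transcript once the padding is ignored. Noise executes a uniform action.

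Every transition can be undone by one action and changes the reward by at most $C$. Since this is action noise, it is $C$-benign. By Lemma A.1(3), repeatedly pushing $(1,\dots,1)$ maximizes the clean reward at every time.

There are $2^b+1$ actions that are not challenges and $2^{n+b+1}$ that are. A uniform action is therefore a challenge except with probability at most $2^{-n}$, and conditionally that challenge is uniform on $\mathbb F$.

**True formulas.** The agent plays the honest message for its current stack during the first $T$ steps, and any message afterward. Except with probability $T^22^{-n}+T\epsilon^{\ell+1}=o(1)$, every activation in the first $T^2$ steps pushes a challenge, and the first $T$ symbols have no run of more than $\ell$ challenges. These symbols are then accepted, so Lemma A.2(1) applies.

**False formulas.** Put $E(w)=\emptyset$ for words longer than $T$. Except with probability $T^2(d+1)2^{-n}=o(1)$, every activation in the first $T^2$ steps draws a challenge outside $E(w)$, where $w$ is the current stack.

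Each symbol on a stack was pushed when the stack consisted of exactly the symbols now below it. On this event, every noise-pushed symbol in an accepted stack is thus an effective challenge. There are at most $r\ell=T/n$ of them, whatever challenges the agent chose itself. Lemma A.2(2) applies.

The proof of Corollary 4.2 carries over unchanged. $\square$

### A.4. Reversible Action Noise with Few Actions

*Proof of Lemma 6.3.* Write $Z_k=Z_{\pi_k}$. Let $h_t$ and $a_t$ be the histories and actions of an optimal noisy policy. Since $Z_k(h_T)=e^{G/\Lambda}$,

$$\frac G\Lambda-\ln Z_k(s_0)=\sum_{t<T}\left(\ln\frac{Z_k(h_t,a_t)}{Z_k(h_t)}+\ln\frac{Z_k(h_{t+1})}{Z_k(h_t,a_t)}\right).$$

Given $(h_t,a_t)$, the second ratio has mean one. Its logarithm has nonpositive mean by Jensen's inequality. The first logarithm is at most $\eta+\ln\big(\pi_{k+1}(a_t|h_t)/\pi_k(a_t|h_t)\big)$.

Take expectations and average over $k<K$. The policy ratios telescope to $\pi_K/\pi_0\le|A|$, so

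$$\frac{\mathbb E G}{\Lambda}-\frac1K\sum_{k<K}\ln Z_k(s_0)\le T\Big(\frac{\ln|A|}{K}+\eta\Big).$$

Multiply by $\Lambda/H$ and use $\mathbb EG/H\ge v^*_{\rm noisy}-\gamma^T$. $\square$

*Proof of Lemma 6.4.* Let $p$ be the law of the first $T$ steps under $\pi$, and let $q=p\,e^{G/\Lambda}/Z_\pi(s_0)$. Then

$$HJ(\pi)=\mathbb E_qG-\Lambda\,\mathrm{KL}(q\|p).\tag{4}$$

The policy $\sigma$ generates a *planned* trajectory with law $q$ and visits its states in order. Afterward it acts arbitrarily.

**One planned step.** Suppose the planned history $h$ ends at the current state $s$. Draw $a$ from $q(\cdot|h)=\pi^+(\cdot|h)$. Write

$$P=P(\cdot|s,a),\qquad Q(y)=q(y|h,a)=P(y)\frac{Z_\pi(h,a,y)}{Z_\pi(h,a)},$$

and let $\nu$ be the total variation distance between $P$ and $Q$. With $x=f(s,a)$, set

$$c=\min\{1,Q(x)/P(x)\},\qquad \mu(y)=\min\{cP(y),Q(y)\}.$$

With probability $c$, play $a$, and keep the outcome $y$ with probability $\mu(y)/(cP(y))$. The outcome $x$ is always kept. If $a$ was not played or its outcome was not kept, draw $y'$ in proportion to $Q-\mu$ and *repair* by traveling to $y'$.

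The next planned state has law $\mu+(Q-\mu)=Q$. Since $P(x)\ge\frac12$, we have $1-c\le2\nu$. The probability of a repair is therefore

$$1-\sum_y\mu(y)\le1-c(1-\nu)\le3\nu.$$

**The time for a repair.** By action noise, $y'$ is a clean successor of $s$. An outcome that was not kept came from a noise transition, so one clean move leads from it back to $s$. The route to $y'$ thus has at most two moves.

Follow it by the backtracking rule of Chen et al. Keep a stack of states to visit, and play an action leading to the top one. On arrival, pop it. Otherwise, push the state just left, which is one clean move away by reversibility. The height falls by one with conditional probability at least $1-\epsilon$, and otherwise rises by one. By optional stopping, the expected duration is at most $2/(1-2\epsilon)$.

Let $1+\Delta_t$ be the real duration of planned step $t$, and let $\nu_t$ be its value of $\nu$. Then $\Delta_t\ge0$ and $\mathbb E\Delta_t\le\beta\,\mathbb E_q\nu_t$, where $\beta=6/(1-2\epsilon)$.

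**The return.** Planned state $t$ is reached at time $t+D_t$, where $D_t=\sum_{u<t}\Delta_u$. Rewards lie in $[0,1]$, and $1-\gamma^{D_t}\le(1-\gamma)D_t$. The real return is therefore at least

$$G-(1-\gamma)\sum_{t<T}\gamma^tD_t\ge G-\sum_{t<T}\gamma^t\Delta_t,$$

where $G$ is the planned return. The chain rule and Pinsker's inequality give $\mathrm{KL}(q\|p)\ge2\sum_t\mathbb E_q\nu_t^2$. Together with (4),

$$Hv^\sigma_{\rm noisy}\ge HJ(\pi)+\sum_{t<T}\mathbb E_q\big[2\Lambda\nu_t^2-\beta\gamma^t\nu_t\big]\ge HJ(\pi)-\frac{\beta^2}{8\Lambda}\sum_{t<T}\gamma^{2t}.$$

The last sum is at most $H$, which proves the lemma. $\square$

*Proof of Theorem 6.1.* We have $\gamma^T\le\delta/4$ and $T/H\le2\ln(4/\delta)$. The choice of $K$ gives $\Lambda T\ln|A|/(HK)\le\delta/4$. Also $1/(2K)\le\ln|A|/K$. Lemma 6.3 thus yields $J(\hat\pi)\ge v^*_{\rm noisy}-3\delta/4$. Lemma 6.4 yields

$$v^*_{\rm noisy}\ge v^\sigma_{\rm noisy}\ge J(\hat\pi)-\delta/4.$$

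Both conclusions follow. $\square$

*Proof of Corollary 6.2.* We use the relativized approximate counting theorem (Stockmeyer, 1985). Let $F(x,y)$ be a nonnegative integer computable in polynomial time with an oracle $O$, where $y$ has polynomial length. Then $\sum_yF(x,y)$ can be approximated to any inverse-polynomial relative error in deterministic polynomial time with a $\Sigma_2^{O}$ oracle.

**Part 1.** Take $\delta=g/4$, so that $K=O(\log|A|)$. We define positive integer weights $w_k(h,a)$, starting from $w_0=1$, and let $\pi_k(\cdot|h)$ be exactly proportional to them.

Given an oracle for $w_k$, one application of approximate counting estimates $\sum_aw_k(h,a)$. This gives $\pi_k(a|h)$ to any inverse-polynomial relative error.

Next, $Z_k(h,a)$ is a sum over the remaining actions, activation indicators and noise seeds. Each term is a product of $e^{G/\Lambda}$, a known rational, and at most $T$ policy probabilities. It is at least $2^{-\mathrm{poly}}$ and can be computed to inverse-polynomial relative error. After scaling and rounding the terms, a second application gives an estimate $\tilde Z_k(h,a)$ with relative error at most $1/(100K)$. Define

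$$w_{k+1}(h,a)=w_k(h,a)\,\big\lceil100K\tilde Z_k(h,a)\big\rceil .$$

Because $Z_k\ge1$, this is within a factor $e^{\pm1/(4K)}$ of $100Kw_kZ_k$. Hence $\pi_{k+1}\ge e^{-1/(2K)}\pi_k^+$, as Theorem 6.1 requires.

Each round adds $O(H+\log K)$ bits to the weights, and all queries concern histories of the same instance. One polynomial therefore bounds the running time and the query lengths at every level. An alternating machine removes one oracle level by guessing the answers along its branch and then verifying a universally chosen one. This adds a constant number of alternations and polynomial time.

In the same way we estimate each $Z_k(s_0)$, and so obtain $\max_{k<K}J(\pi_k)$ within $g/8$. This determines $v^*_{\rm noisy}$ within $3g/8$. It decides $\mathrm{Gap}(g)$ in polynomial time with $O(K)$ alternations.

**Part 2.** For bounded $|A|$, $K$ is constant, so these computations use a fixed level of PH. The agent selects a $\pi_k$ whose score $J$ is within $g/4$ of the largest. The corresponding policy $\sigma$ has loss at most $g/2$.

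Each state has at most $|A|$ successors. The same oracle level can be chosen to estimate $q(a|h)$, $P$ and $Q$ to any inverse-polynomial relative error $\xi$. Running $\sigma$ with the normalized estimates changes the law of each planned step by $O(\xi)$ in total variation. For the draw from $Q-\mu$, this holds because its error is $O(\xi)/\|Q-\mu\|_1$ and it is used with probability $\|Q-\mu\|_1$. The value changes by $O(T\xi)$, which is at most $g/2$ for suitable $\xi$.

**Part 3.** Given a Boolean formula with $T$ variables, take a stack MDP with actions push $0$, push $1$ and pop, under uniform action noise. Accept the satisfying assignments, and set $H=T^2$.

If the formula is unsatisfiable, the value is zero. Otherwise Theorem 3.1 gives a value of at least

$$(\gamma')^{T+W}-\frac{\epsilon}{W(1-2\epsilon)}.$$

Since $1-\gamma'=O(1/H)$, this exceeds $g$ for a large constant $W$ and all large $T$. So $\mathrm{Gap}(g)$ is NP-hard. Conversely, P = NP implies PH = P. $\square$

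### A.5. Irreversible Noise

*Proof of Proposition 7.1.* Apply Lemma A.1 with $T_0=2(r+1)$ and $\ell_0=1$. Take a stack MDP whose only actions are push $0$ and push $1$. Uniform action noise flips each intended bit independently with probability $\epsilon/2$.

Read the first $T=(r+1)((2n+1)b+n)$ bits as $r+1$ rounds. Each message bit is the majority of $2n+1$ stack bits, and each challenge is given by $n$ stack bits. Accept if the transcript is valid, and set $H=nT$.

If $\varphi$ is true, the agent repeats each honest message bit. All majorities are correct with probability $1-o(1)$, so the value is at least $(1-o(1))\gamma^{T+W}=1-o(1)$.

If $\varphi$ is false, acceptance requires that one of the $r+1$ challenges is not effective. Under any policy, and given the past, a challenge takes any fixed value with probability at most $(1-\epsilon/2)^n$. The value is thus at most $(r+1)d(1-\epsilon/2)^n=o(1)$. Taking $\theta=(1-g)/2$ completes the reduction. $\square$
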